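# The Communication-Privacy-Accuracy Trilemma with Hidden Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Without shared randomness, one locally private bit per client suffices to estimate a $d$-dimensional mean or histogram from i.i.d. data, while arbitrary data require about $\log d$ bits. We determine what happens in between, when each client belongs to one of $k$ unknown populations and the memberships are hidden. There are two thresholds. Below $\log d$ bits, consistent estimation is possible exactly when $b\ge 1+\log k$. Matching the accuracy of public-coin schemes takes about $2\log k$ bits. Between the thresholds the minimax squared error is multiplied by $k^2/2^b$, up to logarithmic factors. For large samples, we prove this rate for mean estimation at every privacy level $\varepsilon$, and for frequency estimation whenever $\varepsilon=O(1)$ or $b\le\frac13\log d$. For frequency estimation with $\varepsilon=O(1)$, a budget of $2\log k+O(1)$ bits gives order-optimal error at every alphabet size.

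## 1 Introduction

Chen, Kairouz and Özgür [6] found the optimal errors of mean and frequency estimation under joint privacy and communication constraints. They treat two extreme models of the data. For i.i.d. samples, a fixed assignment of measurements to clients is optimal and no shared randomness is needed. For arbitrary samples, a scheme without shared randomness is inconsistent unless it sends about $\log d$ bits.

Client pools are often modeled between these extremes, as a few populations with unknown memberships [9]. The mean estimation experiments of [6] use two. Yet two populations already defeat the fixed-assignment version of Recursive Hadamard Response (RHR) in [6]. If they are point masses on two symbols of the same block, half of the clients encode both symbols identically, and these clients can change population unnoticed.

This suggests the following question: *how many bits replace shared randomness when the clients come from $k$ hidden populations?* We show that the answer is governed by $k$ rather than $d$, and that optimal accuracy takes about twice as many bits as consistency.

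### 1.1 Problem Formulation

For **mean estimation** (ME), the domain $\mathcal X$ is the Euclidean unit ball of $\mathbb R^d$. For **frequency estimation** (FE), it is $\{e_1,\dots,e_d\}$. Throughout, $d\ge2$, $b\ge1$ is an integer, $m=2^b$, and logarithms are binary.

**Private-coin schemes.** Client $i\in[n]$ passes $X_i$ through a fixed channel $W_i:\mathcal X\to[m]$, independently of the other clients, and sends the output $Y_i$. Each channel is $\varepsilon$-locally differentially private (LDP): $W_i(y|x)\le e^\varepsilon W_i(y|x')$ for all $x,x',y$.

**Hidden populations.** An instance consists of distributions $P^{(1)},\dots,P^{(k)}$ on $\mathcal X$ and an arbitrary assignment of one of them to each client. The samples are independent. The server knows $k$, but neither the distributions nor the assignment. The minimax error, written $R_{\rm ME}$ or $R_{\rm FE}$, is
$$R=\inf_{W^n,\hat\mu}\ \sup_{\text{instances}}\ \mathbb E\Big\|\hat\mu(Y^n)-\frac1n\sum_i\mathbb EX_i\Big\|^2 .$$
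As in [6], the instance may depend on the channels. The case $k=1$ is the statistical setting of [6], and $k\ge n$ contains their distribution-free setting.

Define
$$g_{\rm ME}=\min(\varepsilon^2,\varepsilon,b),\qquad g_{\rm FE}=\min\big((e^\varepsilon-1)^2,e^\varepsilon,2^b\big).$$
For $m\le d/20$ and large $n$, the optimal public-coin error is $\Theta(d/(ng))$ for every $k$. The lower bound already holds at $k=1$ [6, Theorems 2.1, 2.2, 3.1, 3.2].

**Notation.** The symbols $C$, $\preceq$ and $O$ involve absolute constants, and $\tilde O$ also hides a fixed power of $\log d$. Constants in $O_n$ may depend on every parameter except $n$. "Large $n$" means $n\ge n_0(d,k,b,\varepsilon)$. Unmarked norms are Euclidean or operator norms.

### 1.2 Relation to Prior Work

| Data | Bits for consistency | Bits for error $\tilde O(d/(n\varepsilon^2))$ |
|---|---|---|
| i.i.d. [2, 6] | $1$ | $1$ |
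| Arbitrary [2, 6] | $\log d\pm O(1)$ | $\log d\pm O(1)$ |
| $k$ populations (this work) | $\lceil\log\min(2k,d)\rceil$ | $\min(2\log k,\log d)\pm O(\log\log d)$ |

*Table 1: Private-coin frequency estimation with $\varepsilon\le1$.*

The closest work is that of Acharya and Sun [2], who discovered the gap between the two extremes. Their impossibility proof uses only $2^b+1$ symbols, so it rules out consistency when $k>2^b$. Our converse for consistency sharpens their kernel argument to the exact threshold. For $k\ge2$, we know of no earlier consistent scheme below $\log d-O(1)$ bits, and of no lower bound above the public-coin rate where consistency is possible.

Feldman and Talwar [8] compress private reports by transmitting a seed. Limited shared randomness has been studied for testing i.i.d. data [1, 5]. Huang et al. [11] estimate heterogeneous distributions under communication constraints, with known memberships and random hashing.

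Our decoding problem is related to column-wise sketching of low-rank matrices [15]. There the matrix is fixed before the sketches are drawn, whereas here it is chosen afterwards. A quadratic threshold of similar flavor occurs for confidence intervals in sparse regression [4].

### 1.3 Our Contributions and Techniques

- **A lower bound for all channels** (Theorems 2.1 and 3.1). We hide a shift of the mean behind a signed Wishart matrix. Its trace moves while its next $\Theta(\log d)$ cumulants stay fixed. This is a relative of moment matching [12], built to work against arbitrary measurements.
- **Matching schemes** (same theorems). Each client chooses privately from a fixed list of measurements. The decoders use pairwise comparisons in the manner of Le Cam and Birgé [3], the golfing iteration of Gross [10], and a determinant argument for ridge leverage scores [7].
- **The exact consistency threshold** (Theorem 4.1), which does not depend on $\varepsilon$.

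## 2 Mean Estimation

**Theorem 2.1.** *Let $2^b\le d/20$, let $\varepsilon>0$, and let $n$ be large. If $2^b\ge Ck\log^7d$, then*
$$R_{\rm ME}=\tilde O\left(\frac{d}{n\,g_{\rm ME}}\Big(1+\frac{k^2}{2^b}\Big)\right).$$
*Moreover, for every $k$,*
$$R_{\rm ME}\succeq\frac{d}{n\,g_{\rm ME}}\Big(1+\frac{k^2}{2^b\log^8d}\Big).$$

The penalty has a simple interpretation. A list of $m$ measurements distorts a $k$-dimensional subspace by about $\sqrt{k/m}$, and the memberships can turn this distortion into bias. The server must remove the bias for all candidate subspaces at once, and they form a family of dimension about $kd$. This adds $(k/m)\cdot kd$ to the usual $d$.

### 2.1 Lifted List Response

**Row response.** Put $\eta=\tanh(\varepsilon/2)$. Let $M$ have $r$ rows, and suppose every possible input $a$ has $\|Ma\|_\infty\le H$. The *row response* sends a uniform index $j\in[r]$ and a sign $\sigma$ with conditional mean $\eta(Ma)_j/H$. It is $\varepsilon$-LDP, and
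$$\mathbb E\big[(H/\eta)\,\sigma e_j\big]=Ma/r .\tag{1}$$

**Lists.** Put $N=2d$ and
$$G=N^{100},\qquad T=\lceil\log G\rceil,\qquad r=\lfloor m/(2T+2)\rfloor .\tag{2}$$
Split the clients into $G$ groups whose sizes differ by at most one. Client $i$ of group $c$ holds $T+1$ matrices of size $r\times N$. One is a personal matrix $A_i$ with entries in $[-\sqrt3,\sqrt3]$. The others are the group's sign matrices $S_{c,1},\dots,S_{c,T}$. We find these matrices by the probabilistic method and fix them before the instance is chosen.

**Lifting.** A worst-case input can have inner product $\sqrt d$ with a row. In the spirit of Kashin's representation [13], the client therefore extends $x$ to a vector $a(x)=(x,x')$ with $\|x'\|\le1$ and
$$\|S_{c,t}\,a(x)\|_\infty\le C\sqrt{\log d}\quad\text{for all }c,t.\tag{3}$$

**Reporting.** The client picks one of its matrices uniformly. It sends the index of that matrix and a row response for $a(X_i)$. For $A_i$ it uses $H=\sqrt{6N}$, and for the others it uses the bound (3). There are at most $m$ messages.

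The personal matrices give rough estimates of the group means at rate $n^{-1/2}$. The group matrices then supply the correct dependence on $d$. Appendix A constructs the decoders, and Appendix B completes the proof.

## 3 Frequency Estimation

**Theorem 3.1.** *Let $2^b\le d/20$, let $g=g_{\rm FE}$, and let $n$ be large.*

*(i) If $2^b\ge Ck$, then*
$$R_{\rm FE}\preceq\frac{d}{n\min(1,\varepsilon^2)}\Big(1+\frac{k^2}{2^b}\Big).$$

*(ii) If $2^b\ge Ck\log^7d$ and $g^2\max(k,g)\le d$, then*
$$R_{\rm FE}=\tilde O\left(\frac d{ng}\Big(1+\frac{k^2}{2^b}\Big)\right).$$

*Moreover, for every $k$ and $\varepsilon$,*
$$R_{\rm FE}\succeq\frac d{ng}\Big(1+\frac{k^2}{2^b\log^8d}\Big).$$

The second condition in (ii) follows from the first when $b\le\frac13\log d$. Thus the exponential gain in $\varepsilon$ and $b$ achieved by RHR survives, with the same penalty as for means.

### 3.1 Sparse List Response

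For part (i), client $i$ sends a row response for a single personal matrix $A_i$, with $r=m/2$ and $H=\sqrt3$.

For part (ii), use the lists of Section 2.1 with $N=d$ and no lifting. The group matrices now have entries in $\{0,\pm\sqrt h\}$, for an integer $1\le h\le e^\varepsilon-2$. Each column $x$ has $s_x\le2r/h$ nonzero entries. A client that holds symbol $x$ and picks the group matrix $S$ sends $(j,\sigma)$ with probability
$$\frac h{4r}\mathbf 1\{S_{jx}=\sigma\sqrt h\}+\frac1{2r}\Big(1-\frac{hs_x}{4r}\Big).$$
This lies in $[\frac1{4r},\frac{h+2}{4r}]$, so the report is $\varepsilon$-LDP. Also,
$$\mathbb E\big[(4/\sqrt h)\,\sigma e_j\big]=Se_x/r.\tag{4}$$

## 4 When Communication Can Replace Shared Randomness

**Theorem 4.1.** *Fix $d,k,b$ and $0<\varepsilon\le\infty$. Let $d_0=d$ for FE and $d_0=d+1$ for ME. Then $R\to0$ as $n\to\infty$ if and only if $2^b\ge\min(2k,d_0)$.*

For two populations and $d\ge3$, every one-bit scheme therefore fails, and two bits suffice in every dimension. The proof is in Appendix C.

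Now fix a sufficiently large constant $p$. Let $b^*$ be the least budget for which, at all large $n$, the error $R$ is within $O(\log^pd)$ of the optimal $\varepsilon$-LDP error with unlimited communication.

**Corollary 4.1.** *For either task with $\varepsilon\le1$, and for FE whenever $e^{2\varepsilon}\max(k,e^\varepsilon)\le d$,*
$$b^*=\min\big\{\max(\varepsilon\log e,\ 2\log k),\ \log d\big\}\pm O(\log\log d).$$

For $2^b\le d/20$, this follows from Theorems 2.1 and 3.1. The remaining case uses the private-coin schemes of [6, Corollaries 4.3 and 4.4], which send $\log d+O(1)$ bits. So the communication costs of privacy and heterogeneity combine by taking their maximum.

## 5 Conclusion

Hidden populations interpolate between the statistical and distribution-free settings, with consistency at $1+\log k$ bits and public-coin accuracy near $2\log k$ bits. Our decoders are not computationally efficient, and we have not quantified $n_0$. The logarithmic gaps remain open, as does the need for the condition $g^2\max(k,g)\le d$.

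## A Two Decoding Lemmas

In this appendix $N\ge4k$. The unknown vectors $\mu_1,\dots,\mu_n\in\mathbb R^N$ have norm at most 2 and span at most $k$ dimensions. Their average is $\bar\mu$. A *$\beta$-report* is a random vector with values in $\{0\}\cup\{\pm\beta e_j\}_j$. All claims are proved in Appendix D.

### A.1 Personal matrices

**Lemma A.1.** *Let $r\ge Ck$, fix $\beta$, and let $n$ be large. There are $A_1,\dots,A_n\in[-\sqrt3,\sqrt3]^{r\times N}$ and an estimator with the following property. Suppose $y_i$ are independent $\beta$-reports with $\mathbb Ey_i=A_i\mu_i/r$, and each coordinate of $y_i$ is nonzero with probability at most $1/r$. Then*
$$\big(\mathbb E\|\hat\mu-\bar\mu\|^4\big)^{1/4}\le C\beta\sqrt{N(1+k^2/r)/n}.$$

**Proof.** For a subspace $F$ with orthonormal basis $V$ and a matrix $A$, write
$$M_V=V^\top A^\top AV/r,\quad\gamma_F=\|M_V-I\|,\quad c_F=\|M_V^{-1}\|,\quad\Xi_F=\gamma_F^2(1+\gamma_F)(c_F+2c_F^2)^2 .$$

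**Claim A.1.** *If $\dim F\le4k$ and $A$ has i.i.d. entries uniform on $[-\sqrt3,\sqrt3]$, then $\mathbb Ec_F^8\le C$ and $\mathbb E\,\Xi_F\le Ck/r$.*

**Choosing the matrices.** Let $\mathcal U$ be a $1/n$-net of the $k$-dimensional subspaces, with distance the norm of the difference of projections. For each unordered pair $U,U'\in\mathcal U$, possibly equal, fix a $2k$-dimensional space $E(U,U')\supseteq U+U'$. For each such space and each $u$ in a $1/2$-net of its unit sphere, fix an orthonormal basis with first column $u$. These bases form a set $\mathcal V$ of size $n^{O_n(1)}$.

Draw the $A_i$ independently as in the claim. With probability tending to one, every span $F$ of two members of $\mathcal V$ has two properties:

- At most $n^{0.4}$ clients have $c_F(A_i)>n^{0.1}$.
- The sum of $\Xi_F(A_i)$ over the other clients is at most $Cnk/r$.

Indeed, the expected count in the first property is at most $Cn^{0.2}$, and the summands in the second are $O_n(n^{0.4})$. The Chernoff and Hoeffding bounds give superpolynomially small failure probabilities, so a union bound applies. Fix such matrices.

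**The estimator.** For $E=E(U,U')$ with basis $V$, put
$$\Psi_E(A)=\mathbf 1\{c_E\le n^{0.1}\}\,VM_V^{-1}V^\top A^\top,\qquad\hat\mu(U,U')=\frac1n\sum_i\Psi_E(A_i)y_i .$$
Choose $\hat U$ to minimize $\max_{U'}\|\hat\mu(U,U')-\hat\mu(U,U)\|$, and output $\hat\mu(\hat U,\hat U)$.

Let $U^*\in\mathcal U$ be within $1/n$ of a subspace containing the $\mu_i$, and put $e^*=\max_{U'}\|\hat\mu(U^*,U')-\bar\mu\|$. The minimum above is at most $2e^*$. Comparing with $\hat\mu(\hat U,U^*)$ shows that the output has error at most $3e^*$.

When its indicator equals one, $\Psi_E(A)A/r$ is the identity on $E$ and has norm $O_n(n^{0.1})$. So every $\hat\mu(U^*,U')$ has bias $O_n(n^{-0.6})$.

**The noise.** Put $\zeta_i=y_i-\mathbb Ey_i$, and split $\Psi_E=P_EA^\top+(\Psi_E-P_EA^\top)$, where $P_E$ projects onto $E$. For all $E$ at once, the first part contributes at most $\|n^{-1}\sum_iA_i^\top\zeta_i\|$. This has $L^4$ norm at most $C\beta\sqrt{N/n}$, since $\|A_i^\top y_i\|\le\beta\sqrt{3N}$.

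The second part contributes at most $2n^{-1/2}\max_{V\in\mathcal V}|Z_V|$, where
$$Z_V=n^{-1/2}\sum_i\langle\psi_V(A_i),\zeta_i\rangle,\qquad\psi_V(A)=AV\big(\mathbf 1\{c_E\le n^{0.1}\}M_V^{-1}-I\big)e_1 .$$
Let $F$ be the span of $V$ and $V'$. If $c_F\le n^{0.1}$, both indicators equal one, and
$$\|M_V^{-1}-I\|\le c_F\gamma_F,\qquad\|M_V^{-1}-M_{V'}^{-1}\|\le2c_F^2\gamma_F\|V-V'\|.$$
Hence $\|\psi_V\|^2\le r\,\Xi_F$ and $\|\psi_V-\psi_{V'}\|^2\le r\,\Xi_F\|V-V'\|^2$. In all cases $\|\psi_V\|=O_n(n^{0.1})$. Also $\mathbb E\langle\psi,\zeta_i\rangle^2\le\beta^2\|\psi\|^2/r$ for every fixed $\psi$. With $s=C\beta\sqrt{k/r}$, we obtain
$$\|Z_V\|_{L^2}\le s+O_n(n^{-0.2}),\qquad\|Z_V-Z_{V'}\|_{L^2}\le s\|V-V'\|+O_n(n^{-0.2}).$$

By Bernstein's inequality, the maximum of $J$ such sums, each with standard deviation at most $s'$, has $L^4$ norm at most $Cs'\sqrt{\log2J}+O_n(n^{-0.4}\log2J)$. The set $\mathcal V$ has $2^{-j}$-nets of size at most $(1+2^{j+1})^{2kN}$. Chain through these nets for $0\le j\le\log n$, and then to $\mathcal V$ itself. This gives
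$$\big\|\max_V|Z_V|\big\|_{L^4}\le Cs\sum_{j\ge0}2^{-j}\sqrt{kN(j+1)}+o(1)\le C\beta\sqrt{k^2N/r}+o(1).\qquad\square$$

### A.2 Group matrices

Let $G$ and $T$ be as in (2), with groups as in Section 2.1. Let $\nu_c$ be the average of the $\mu_i$ in group $c$. Draw $S_{c,t}\in\mathbb R^{r\times N}$ with independent entries equal to $\pm\sqrt h$ with probability $1/(2h)$ each, and zero otherwise. Let $S_c$ stack the $T$ matrices of group $c$.

**Lemma A.2.** *Let $h\ge1$ be an integer with $h^2\max(k,h)\le N$. Let $C_1(k+h)\log^6N\le r\le N$, where $C_1$ is a large absolute constant. With probability at least $0.9$, the matrices admit an estimator with the following property for large $n$. Suppose it receives*

- *independent $\beta$-reports with $\mathbb Ey_i=S_c\mu_i/r$ for $i$ in group $c$;*
- *estimates $\check\nu_c$ with $(\mathbb E\|\check\nu_c-\nu_c\|^4)^{1/4}\le\beta_0\sqrt{G/n}$.*

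*Then*
$$n\,\mathbb E\|\hat\mu-\bar\mu\|^2=\tilde O\big(\beta^2N(1+k^2/r)+\beta_0^2N^{-40}\big).$$

Here the reports may concentrate on a few coordinates, so we control the decoding vectors in the sup norm.

**Proof.** For a vector and a matrix, write
$$[z]=\|z\|+\sqrt h\|z\|_\infty,\qquad[M]=\|M\|_F+\sqrt h\max_x\|Me_x\|.$$

**Claim A.2.** *Let $S$ be one of the $S_{c,t}$, and put $K=I-S^\top S/r$. For fixed $M$ and $z$, with probability at least $1-N^{-200}$,*
$$\|Sz\|_\infty\le C[z]\log N,\qquad\|MKz\|\le C[M]\,\|z\|\,r^{-1/2}\log^3N .$$

**Splitting a subspace.** Put $\delta=1/G$. Take $E$ from a $\delta$-net of the $2k$-dimensional subspaces, with orthonormal basis $V$. For $\mathcal I\subseteq[N]$, let $\tilde V$ be $V$ with the rows in $\mathcal I$ set to zero, and put
$$Q_1=\tilde V(\tilde V^\top\tilde V+\delta^2I)^{-1}\tilde V^\top .$$
Start from $\mathcal I=\emptyset$. While some $(Q_1)_{xx}>1/h$, add $x$ to $\mathcal I$. Each step multiplies $\det(\tilde V^\top\tilde V+\delta^2I)$ by $1-(Q_1)_{xx}$, and the determinant stays in $[\delta^{4k},2^{2k}]$. So the process stops with $|\mathcal I|=\tilde O(kh)$. The singular value decomposition gives $\|(I-Q_1)\tilde V\|\le\delta/2$.

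Next, consider the projection onto the restriction of $E$ to $\mathcal I$. Approximate it by a member $Q_0$ of a fixed $\delta/2$-net of the projections of rank at most $2k$ on $\mathbb R^{\mathcal I}$. Since $Q_0$ and $Q_1$ act on disjoint coordinates, $Q=Q_0+Q_1$ has norm at most one and $\|(I-Q)P_E\|\le\delta$. There are $e^{\tilde O(k^2h)}$ possible $Q_0$ and $e^{\tilde O(kN)}$ possible pairs.

**Splitting a direction.** Round the coordinates of a unit vector toward zero, to multiples of $1/(2N)$. The result $w$ is within $1/2$ of it. Write $w=w'+w''$, where $w'$ holds the $h$ largest coordinates in absolute value. Then $[w']\le2\sqrt h$ and $[w'']\le2$. There are $e^{\tilde O(h)}$ possible $w'$ and $e^{\tilde O(N)}$ possible $w''$.

**The iteration.** Fix $\omega=(Q_0,Q_1,w',w'')$ and a group, whose index we suppress. Starting from $\rho_0=w$, $\rho_0'=w'$ and $\rho_0''=w''$, define
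$$\rho_t=QK_t\rho_{t-1},\qquad\rho'_t=Q_0K_t\rho'_{t-1},\qquad\rho''_t=Q_0K_t\rho''_{t-1}.$$
The remainder $\rho^*_t=\rho_t-\rho_t'-\rho''_t$ starts at zero and satisfies
$$\rho_t^*=QK_t\rho^*_{t-1}+Q_1K_t(\rho'_{t-1}+\rho''_{t-1}).$$

Let $\gamma=C\sqrt{(k+h)/r}\,\log^3N\le1/2$. For $P\in\{Q,Q_0\}$ and $z$ independent of $S_t$, Claim A.2 gives
$$\|PK_tz\|\le\gamma\|z\|,\qquad[PK_tz]\le\gamma[z],\qquad[Q_1K_tz]\le\tilde O(\sqrt{k/r})\,\|z\|.$$
The first bound takes $M=P$. The second also takes $M=z^\top$ with the vectors $Pe_x$, and uses the symmetry of $K_t$. The third takes $M=Q_1^{1/2}$. Its columns have norm at most $h^{-1/2}$, so $[M]\le\sqrt{2k}+1$ and $[Q_1y]\le2\|My\|$ for all $y$.

Call the group *good for $\omega$* if these bounds, and the bound on $\|S_tz\|_\infty$, hold for all vectors in the recursions. This involves $O(TN)$ applications of the claim, so it fails with probability at most $1/G$. The probability of $j$ or more bad groups is then at most $1/j!$. Hence, with probability at least $0.9$, every $\omega$ has $\tilde O(kN)$ bad groups. Fix such matrices.

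In a good group, $\|\rho_t\|\le2^{-t}$ and $\|\rho'_t\|,\|\rho''_t\|\le1$. Thus $[\rho^*_t]=\tilde O(\sqrt{k/r})$. The vector $(S_t\rho_{t-1})_{t\le T}$ is the sum of five pieces, with the following bounds up to $\tilde O(1)$ factors.

| Piece | Log of the number of choices | Squared sup norm |
|---|---|---|
| $S_1w'$ | $h$ | $h$ |
| $S_1w''$ | $N$ | $1$ |
| $(S_t\rho'_{t-1})_{t\ge2}$ | $k^2h$ | $h(k+h)/r$ |
| $(S_t\rho''_{t-1})_{t\ge2}$ | $N+k^2h$ | $(k+h)/r$ |
| $(S_t\rho^*_{t-1})_{t\ge2}$ | $kN$ | $k/r$ |

By the assumptions on $h$ and $r$, the product in each row is $O(N(1+k^2/r))$. In every group, replace a piece by zero if it exceeds its bound. This leaves the good groups unchanged and does not increase the number of choices. Let $\phi_c^\omega$ be the sum of the resulting pieces.

**A deterministic inequality.** Let $\Delta_1,\dots,\Delta_G$ span at most $2k$ dimensions, with average $\bar\Delta$. Choose $\omega$ so that $\langle w,\bar\Delta\rangle\ge\|\bar\Delta\|/2$ and $\|(I-Q)\Delta_c\|\le2\delta\|\Delta_c\|$ for all $c$. We have
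$$\frac1r\langle S_t\rho_{t-1},S_t\Delta_c\rangle=\langle\rho_{t-1}-\rho_t,\Delta_c\rangle-\langle K_t\rho_{t-1},(I-Q)\Delta_c\rangle .$$
Sum over $t$ and use $\|K_t\|\le2N^2$. In a good group, $\langle\phi^\omega_c,S_c\Delta_c\rangle/r$ is within $\tilde O(N^2/G)\|\Delta_c\|$ of $\langle w,\Delta_c\rangle$. In a bad group, both quantities are $\tilde O(N^2)\|\Delta_c\|$. Therefore, for some $\vartheta=\tilde O(N^4/G)$,
$$\|\bar\Delta\|\le2\max_\omega\Big|\frac1G\sum_c\langle\phi_c^\omega,S_c\Delta_c/r\rangle\Big|+\vartheta\max_c\|\Delta_c\|.\tag{5}$$

**The estimator.** Let $\bar y_c$ be the average report of group $c$. Among vectors $\hat\nu_1,\dots,\hat\nu_G$ of norm at most 2 spanning at most $k$ dimensions, minimize
$$2\max_\omega\Big|\frac1G\sum_c\langle\phi_c^\omega,\bar y_c-S_c\hat\nu_c/r\rangle\Big|+\vartheta\max_c\|\check\nu_c-\hat\nu_c\|,$$
and output their average. Apply (5) to $\Delta_c=\hat\nu_c-\nu_c$. The error is at most twice the objective at the true $\nu_c$, plus $O_n(1/n)$ for unequal group sizes.

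At the truth, apply Hoeffding's inequality and a union bound to each row of the table. The first term of the objective has second moment $\tilde O(\beta^2N(1+k^2/r)/n)$. The second has second moment at most $\vartheta^2G^{1/2}\beta_0^2G/n=\tilde O(\beta_0^2N^{-40}/n)$. $\square$

## B Proofs of Theorems 2.1 and 3.1

### B.1 Achievability

**Theorem 3.1(i).** Apply Lemma A.1 and (1) with $N=d$, $r=m/2$, $\mu_i=\mathbb EX_i$ and $\beta=\sqrt3/\eta$.

**Rough estimates.** In the other two schemes, the server multiplies the vectors in (1) and (4) by $T+1$, and records zero for every matrix that the client did not pick. Put $\mu_i=\mathbb Ea(X_i)$ for ME and $\mu_i=\mathbb EX_i$ for FE. These take at most $k$ values. Lemma A.1, applied within each group, supplies the estimates $\check\nu_c$ with $\beta_0=\tilde O(N^{3/2}/\eta)$. The corresponding term in Lemma A.2 is negligible.

**Theorem 3.1(ii).** If $e^\varepsilon<3$, use part (i). Otherwise take
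$$h=\big\lfloor\min\big(e^\varepsilon-2,\ r/(2C_1\log^6d)\big)\big\rfloor .$$
Then $1\le h\le g=\tilde O(h)$, and the hypotheses of Lemma A.2 hold. By Chernoff's bound, with probability at least $0.9$ all $GTd$ columns have at most $2r/h$ nonzero entries. Fix matrices that satisfy both this event and Lemma A.2, and apply the lemma with $\beta=4(T+1)/\sqrt h$.

**Theorem 2.1.** Take $h=1$. It remains to construct the lift. Let $\Gamma'$ and $\Gamma''$ have as columns the first and second halves of all $GTr$ rows of the group matrices. For a $d\times J$ matrix $\Gamma$ of independent signs, the matrix deviation inequality [17, Theorem 9.1.1] gives
$$\mathbb E\sup_{\|u\|_1\le1}\big|\|\Gamma u\|-\sqrt d\|u\|\big|\le C\sqrt{\log 2J}.$$
So with probability at least $0.9$, we have $\|\Gamma'u\|-\|\Gamma''u\|\le C\sqrt{\log d}$ whenever $\|u\|_1\le1$. For $\|x\|\le1$, the minimax theorem now yields
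$$\min_{\|x'\|\le1}\|\Gamma'^\top x+\Gamma''^\top x'\|_\infty=\max_{\|u\|_1\le1}\big(\langle\Gamma'u,x\rangle-\|\Gamma''u\|\big)\le C\sqrt{\log d}.$$
The minimizer of least norm gives (3). Fix matrices that also satisfy Lemma A.2, apply it with $\beta=\tilde O(1/\eta)$, and keep the first $d$ coordinates. Since $b\le\log d$, we have $g_{\rm ME}=\tilde O(\eta^2)$, and the bound follows. $\square$

### B.2 A linear family of instances

For ME, let $P_0$ be uniform on $\{\pm d^{-1/2}\}^d$ and put $\mathbb H=\mathbb R^d$. For FE, let $P_0$ be uniform and put $\mathbb H=\mathbf 1^\perp$. For $\theta\in\mathbb H$ with $\|\theta\|\le1/(2d)$, define
$$P_\theta(x)=P_0(x)\big(1+d\langle\theta,x\rangle\big).$$
Its mean is $\mathbb E_0X+\theta$.

Call $(\theta_i)$ *admissible* if the vectors span at most $k-1$ dimensions and have norm at most $1/(2dk)$. They then lie in a regular simplex with at most $k$ vertices and circumradius $1/(2d)$. So the $P_{\theta_i}$ are mixtures of the same $k$ populations. Drawing the memberships independently shows that a scheme with worst-case error $R$ satisfies
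$$\mathbb E\|\hat\mu-\mathbb E_0X-\bar\theta\|^2\le2R+2/n\quad\text{when }X_i\sim P_{\theta_i}.\tag{6}$$

Let $\xi_i$ be the projection of $d\,\mathbb E_0[X_i|Y_i]$ onto $\mathbb H$. The likelihood ratio of $Y_i$ under $P_\theta$ against $P_0$ is $1+\langle\xi_i,\theta\rangle$. We have $\|\xi_i\|\le d$ and $\mathbb E_0\xi_i=0$, so $J_i=\mathbb E_0\xi_i\xi_i^\top$ has rank at most $m-1$. Moreover,
$$\operatorname{tr}J_i\le6dg.\tag{7}$$
For FE, $\operatorname{tr}J_i/d$ is the average over $x$ of the $\chi^2$-divergence of $W_i(\cdot|x)$ from the output law. Privacy bounds this by $\min((e^\varepsilon-1)^2,e^\varepsilon)$, and $W_i^2\le W_i$ bounds it by $m$. For ME, Pinsker's inequality and the independence of the coordinates give $\operatorname{tr}J_i\le2d\,I(X_i;Y_i)$. This mutual information, in nats, is at most $\min(b,\varepsilon,(e^\varepsilon-1)^2)\le3g$.

### B.3 Lower bound

The bound $R\succeq d/(ng)$ is the case $k=1$ from [6]. If $m<2k$, the proof of Theorem 4.1 shows that $R$ stays bounded away from zero. We may therefore assume that $m\ge2k$ and $k^2\ge Cm\log^8d$ for a large $C$. In particular, $k\ge C\log^8d$. Fix a scheme and put $L=\lceil3\log d\rceil$.

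**Step 1: balancing the channels.** Restrict $\mathbb H$ to the span of the $D=\lfloor d/2\rfloor$ lowest eigenvectors of $\sum_iJ_i$, and project $\xi_i$ and $J_i$ accordingly. By (7), we now have $\|\sum_iJ_i\|\le12ng$.

Let $\Pi_i$ project onto the range of $J_i$. By averaging, there is a unit vector $v\in\mathbb H$ for which $z_i=\Pi_iv$ satisfies $\sum_i\|z_i\|^2\le nm/D$. Note that $\xi_i\perp v-z_i$.

Order the eigenvectors of $Z=\sum_iz_iz_i^\top$ by decreasing eigenvalue. Let $P_\ell$ project onto those with index in $[2^\ell,2^{\ell+1})$. There are at most $L$ such blocks, and
$$\|P_\ell ZP_\ell\|\le nm/(D2^\ell).$$
Call client $i$ *active* if $\|z_i\|^2\le4m/D$ and $\operatorname{tr}(P_\ell J_i)\le48Lg2^\ell$ for all $\ell$. By Markov's inequality, at least half of the clients are active.

**Step 2: a path of priors.**

**Claim B.1.** *There are smooth functions $\lambda_1,\dots,\lambda_L:[0,\frac1{5L}]\to(-1,1)$ such that $|\lambda_a'|\le9$, $\sum_a\lambda_a(t)=t$, and $\sum_a\lambda_a(t)^j$ is constant in $t$ for $2\le j\le L$.*

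Put $\kappa=\lfloor(k-2)/L^2\rfloor$ and $\alpha^2=D/(10^4L^2ngm)$. For each block $\ell$, each $c\in[\kappa]$ and each $a\in[L]$, draw an independent $u_{\ell ca}\sim\mathcal N(0,P_\ell)$. Define
$$B_t=\sum_{\ell,c,a}\lambda_a(t)\big(u_{\ell ca}u_{\ell ca}^\top-P_\ell\big),\qquad\theta_i=\alpha\big(\kappa t(v-z_i)-B_tz_i\big)$$
for active clients, and put $\theta_i=0$ for the others.

The terms $-P_\ell$ contribute $-\kappa tI$ to $B_t$, which cancels the term $-\kappa tz_i$. So every $\theta_i$ lies in the span of $v$ and at most $k-2$ Gaussian vectors. For large $n$, the family is admissible whenever $\|B_t\|_F\le n^{1/4}$. The complementary event has probability smaller than every power of $1/n$.

Since $4m/D\le1/2$, the expectation of $\langle v,\bar\theta\rangle$ is zero at $t=0$ and at least $\alpha\kappa/(20L)$ at $t=1/(5L)$. Its random part is $-\alpha v^\top B_t\bar z$, where $\bar z=n^{-1}\sum_{\rm active}z_i$. This has variance at most $2\alpha^2\kappa L$. Put $s=\alpha\kappa/(80L)$. By Chebyshev's inequality and the lower bound on $k$,
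$$\Pr\big(|\langle v,\bar\theta\rangle-\mathbb E\langle v,\bar\theta\rangle|>s\big)\le12800L^3/\kappa\le0.1.\tag{8}$$

**Step 3: high derivatives of any test are small.** Let $f(Y^n)\in[0,1]$ be a test, and put $N_i=-\frac\alpha2(\xi_iz_i^\top+z_i\xi_i^\top)$. Because $\xi_i\perp v-z_i$, the acceptance probability given the $\theta_i$ is $F(B_t)$, where
$$F(B)=\mathbb E_0\Big[f\prod_{i\text{ active}}\big(1+\langle N_i,B\rangle\big)\Big].$$

Work in the eigenbasis of $Z$. Let $\mathcal D_\ell$ be the symmetric matrix of differential operators whose $(p,q)$ entry, for $p,q$ in block $\ell$, differentiates along $(e_pe_q^\top+e_qe_p^\top)/2$.

If $\|B\|_F\le2n^{1/4}$ and $n$ is large, every factor in $F$ is at least $1/2$. The product is then the density of a product law, with expectation $\mathbb E_B$. Differentiating gives
$$\mathcal D_\ell^jF(B)=\mathbb E_B\Big[f\sum_{i_1,\dots,i_j\text{ distinct}}\tilde N_{i_1}\cdots\tilde N_{i_j}\Big],\qquad\tilde N_i=\frac{P_\ell N_iP_\ell}{1+\langle N_i,B\rangle},$$
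where the indices range over active clients. Under $\mathbb E_B$, the $\tilde N_i$ are independent and centered. Use $(X+X^\top)^2\le2XX^\top+2X^\top X$ in the semidefinite order, together with Step 1, to get
$$\Big\|\sum_i\mathbb E_B\tilde N_i^2\Big\|\le\alpha^2\Big\|\sum_{i\text{ active}}\big(\|z_i\|^2P_\ell J_iP_\ell+\operatorname{tr}(P_\ell J_i)P_\ell z_iz_i^\top P_\ell\big)\Big\|\le\frac{96L\alpha^2ngm}D\le\frac1{100L}.$$

**Claim B.2.** *Let $X_i$ be independent, bounded, centered symmetric matrices of size at most $d$, with $\|\sum_i\mathbb EX_i^2\|\le\sigma^2$. Then*
$$\mathbb E\Big\|\sum_{i_1,\dots,i_j\text{ distinct}}X_{i_1}\cdots X_{i_j}\Big\|_F^2\le d(2j\sigma^2)^j.$$

It follows that
$$\|\mathcal D_\ell^{L+1}F(B)\|\le\sqrt d\,4^{-L-1}\quad\text{for }\|B\|_F\le2n^{1/4}.\tag{9}$$

**Step 4: low derivatives cancel.** Let $\chi$ be a fixed smooth function with values in $[0,1]$, equal to one on the unit Frobenius ball and zero outside the ball of radius two. Put
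$$\tilde F(B)=F(B)\chi(B/n^{1/4}),\qquad\Phi(t)=\mathbb E\tilde F(B_t).$$
Then $\Phi(t)$ is the acceptance probability under the prior conditioned on $\|B_t\|_F\le n^{1/4}$, up to $o(1)$.

Fix one vector $u=u_{\ell ca}$, and put $\tau_j=\mathbb E[u^\top(\mathcal D_\ell^j\tilde F)(B_t)\,u]$. On functions of $B_t$ we have $\partial/\partial u_p=2\lambda_a\sum_qu_q(\mathcal D_\ell)_{pq}$. Gaussian integration by parts therefore gives
$$\tau_j=\mathbb E\operatorname{tr}\mathcal D_\ell^j\tilde F+2\lambda_a\tau_{j+1}.$$
The contribution of $u$ to $\Phi'(t)$ is thus
$$\lambda_a'\big(\tau_1-\mathbb E\operatorname{tr}\mathcal D_\ell\tilde F\big)=\sum_{j=2}^L\lambda_a'(2\lambda_a)^{j-1}\,\mathbb E\operatorname{tr}\mathcal D_\ell^j\tilde F+\lambda_a'(2\lambda_a)^L\tau_{L+1}.$$
The traces do not depend on $a$, and Claim B.1 gives $\sum_a\lambda_a'\lambda_a^{j-1}=0$ for $2\le j\le L$. So only the last term survives summation over $a$.

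The derivatives of $\tilde F$ of order $L+1$ are bounded by a polynomial in $n$. Hence the event $\|B_t\|_F>n^{1/4}$ contributes $o(1)$ to $\tau_{L+1}$, uniformly over schemes, tests and $t$. By (9), $|\tau_{L+1}|\le d^{3/2}4^{-L-1}+o(1)$. Since $k\le d$ and $d\ge40$,
$$|\Phi'(t)|\le9k\,2^Ld^{3/2}4^{-L-1}+o(1)\le1 .$$
In particular, $|\Phi(\frac1{5L})-\Phi(0)|\le1/4$.

**Step 5: from testing to estimation.** Threshold $\langle v,\hat\mu-\mathbb E_0X\rangle$ halfway between the two expectations in Step 2, which are at least $4s$ apart. By Step 4, this test errs with probability at least $3/8-o(1)$ at one endpoint. By (8), the estimation error at that endpoint is at least $s$ with probability at least $1/4$. Now (6) gives
$$2R+\frac2n\ge\frac{s^2}4\succeq\frac{dk^2}{ngm\log^8d}.$$
The term $2/n$ is absorbed because $g\le d$ and $k^2\ge Cm\log^8d$. $\square$

## C Proof of Theorem 4.1

### C.1 Achievability

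Suppose first that $m\ge d_0$. Enclose $\mathcal X$ in a simplex with $d_0$ vertices. Each client samples a vertex with mean $X_i$ and applies $d_0$-ary randomized response. Debiasing and averaging gives error $O_n(1/n)$.

Now let $2k\le m\le d$, and fix $\delta>0$. Draw $A\in\mathbb R^{(m-1)\times d}$ with independent rows uniform on a sphere. Define $W(y|x)=(1+(Ax)_y)/m$ for $y<m$, and give the remaining mass to $y=m$. For a small enough radius, this is an $\varepsilon$-LDP channel and $\|A\|\le1$.

Since $2k-1\le m-1$, the matrix $A$ is almost surely injective on any fixed subspace of dimension $2k-1$. So for some $\tau>0$, its least singular value there exceeds $2\tau$ with probability at least $1-\delta$. By rotation invariance, the same $\tau$ works for all such subspaces. A finite net and the law of large numbers now give matrices $A_1,\dots,A_G$ such that, on every such subspace, at most $2\delta G$ of them have least singular value below $\tau$.

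Assign these matrices to $G$ nearly equal groups, with means $\nu_c$. The message frequencies give estimates $\hat y_c$ of $A_c\nu_c$ whose errors vanish uniformly in mean square. Choose $\hat\nu_1,\dots,\hat\nu_G$ in the unit ball and in a common affine space of dimension $k-1$ to minimize $\max_c\|A_c\hat\nu_c-\hat y_c\|$.

The differences $\hat\nu_c-\nu_c$ span at most $2(k-1)+1$ dimensions. So all but $2\delta G$ of them have norm at most $(2/\tau)\max_c\|A_c\nu_c-\hat y_c\|$, and the rest have norm at most 2. The average of the $\hat\nu_c$ therefore has limiting squared error at most $16\delta^2$. Since $\delta$ is arbitrary, $R\to0$.

### C.2 Converse

Let $m<\min(2k,d_0)$, and use the family of Appendix B.2. Since $m$ is even, $m/2\le k-1$. Also $m\le\dim\mathbb H$. Choose orthogonal subspaces $E',E''\subseteq\mathbb H$, each of dimension $m/2$.

As $J_i$ has rank at most $m-1$, its kernel contains a unit vector $u_i\in E'\oplus E''$. Some vector $e$ in an orthonormal basis of this space satisfies $n^{-1}\sum_i|\langle u_i,e\rangle|\ge1/m$. Choose the signs of the $u_i$ so that $\langle u_i,e\rangle\ge0$.

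Write $u_i/(2dk)=\theta_i'-\theta_i''$ with $\theta_i'\in E'$ and $\theta_i''\in E''$. Both families are admissible, and they induce the same law of the reports. Their means are at least $1/(2dkm)$ apart. By (6), $R$ stays bounded away from zero. $\square$

## D Proofs of Claims

### D.1 Proof of Claim A.1

The rows of $AV$ are independent, isotropic and sub-Gaussian with an absolute constant. By [17, Theorem 4.6.1], with probability at least $1-2e^{-t^2}$ we have $\gamma_F\le C\max(\delta,\delta^2)$, where $\delta=(\sqrt{4k}+t)/\sqrt r$. So every fixed $L^p$ norm of $\gamma_F$ is $O(\sqrt{k/r})$.

For a unit vector $z$, the coordinates of $Az$ are independent and log-concave with variance one. Their densities are therefore bounded by an absolute constant, and $\Pr(\|Az\|\le2t\sqrt r)\le(Ct)^r$.

If $c_F\ge t^{-2}$ and $\|M_V\|\le t^{-2}$, then some point $z$ in a $t^2$-net of the unit sphere of $F$ has $\|Az\|\le2t\sqrt r$. For $t$ below an absolute constant and $r\ge Ck$, it follows that
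$$\Pr(c_F\ge t^{-2})\le(3/t^2)^{4k}(Ct)^r+2e^{-1/(Ct^2)}\le Ct^{20}.$$
Thus $\mathbb Ec_F^8\le C$. The bound on $\mathbb E\,\Xi_F$ follows by Cauchy–Schwarz. $\square$

### D.2 Proof of Claim A.2

For independent centered vectors in a Hilbert space and $p\ge2$, the Rosenthal–Pinelis inequality [14] states that
$$\Big\|\sum_jX_j\Big\|_{L^p}\le C\sqrt p\Big(\sum_j\mathbb E\|X_j\|^2\Big)^{1/2}+Cp\,\big\|\max_j\|X_j\|\big\|_{L^p}.$$
Take $p=\log N$, and let $a$ be a row of $S$. Applied to the entries of $a$, the inequality gives
$$\|Ma\|_{L^{2p}}\le Cp[M],\qquad\|\langle a,z\rangle\|_{L^{2p}}\le Cp[z]\le2Cp\sqrt h\|z\|.$$
The entries have fourth moment $h$, so expanding gives
$$\mathbb E\|Ma\|^2\langle a,z\rangle^2\le3\|M\|_F^2\|z\|^2+h\sum_x\|Me_x\|^2z_x^2\le3[M]^2\|z\|^2 .$$
Apply the inequality again to the $r$ independent vectors $Ma\langle a,z\rangle-Mz$. Since $r^{1/p}\le2$ and $h\le r$,
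$$\|MKz\|_{L^p}\le C\big(\sqrt{p/r}+p^3\sqrt h/r\big)[M]\|z\|\le Cp^3[M]\|z\|/\sqrt r .$$
Markov's inequality with a large constant, and a union bound over the rows, prove both assertions. $\square$

### D.3 Proof of Claim B.1

Equip the polynomials of degree at most $L$ with the sup norm on $[-1,1]$, and put $(\mathcal Bq)(x)=(q(x)-q(0))/x$. Then $\|\mathcal B\|\le2L$. This is immediate for $|x|\ge1/2$, and follows from Bernstein's derivative inequality for $|x|\le1/2$.

Let $q_0$ be the Chebyshev polynomial of degree $L$, and put $q_t=e^{-t\mathcal B}q_0$. For $t\le1/(5L)$, we have $\|q_t-q_0\|\le e^{2/5}-1<1/2$. So $q_t$ alternates in sign at the $L+1$ extrema of $q_0$, and it has $L$ simple roots $\lambda_a(t)\in(-1,1)$.

At a root $\cos\varphi$, we have $|\cos L\varphi|\le1/2$. Bernstein's inequality applied to $q_t-q_0$ gives
$$\Big|\frac d{d\varphi}q_t(\cos\varphi)\Big|\ge\frac{L(\sqrt3-1)}2\ge\frac L3 .$$
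Hence $|q_t'(\lambda_a)|\ge L/3$. Since $\|\partial_tq_t\|\le3L$, implicit differentiation gives $|\lambda_a'|\le9$.

Finally, $q_t$ is the polynomial part of $e^{-t/x}q_0(x)$. With $z=1/x$, this says
$$\prod_a(1-\lambda_a(t)z)=e^{-tz}\prod_a(1-\lambda_a(0)z)\pmod{z^{L+1}}.$$
Take formal logarithms, compare coefficients, and use $\sum_a\lambda_a(0)=0$. $\square$

### D.4 Proof of Claim B.2

Expand the squared norm. A pair of products has zero expectation unless both use the same set of indices, in which case each index occurs exactly twice. So the expectation depends only on the covariances of the $X_i$. We may therefore replace them by independent Gaussian symmetric matrices $\Gamma_i$ with the same covariances.

Put $\Gamma=\sum_i\Gamma_i$, and let $U$ be the sum over distinct indices. Every product in $\Gamma^j-U$ uses fewer than $j$ indices. It is orthogonal to every product in $U$, because some index occurs exactly once in the pair. Thus $\mathbb E\|U\|_F^2\le\mathbb E\operatorname{tr}\Gamma^{2j}$.

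The matrix Khintchine inequality (see [16]) states that $\mathbb E\operatorname{tr}\Gamma^{2j}\le(2j-1)^j\operatorname{tr}\big[(\mathbb E\Gamma^2)^j\big]$. This is at most $d(2j\sigma^2)^j$. $\square$
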